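# The Inverse Gap, Not Its Square: Limits of Optimal Policy Identification in MDPs with Deterministic Rewards and Random Transition Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Brunskill (2010) bounded the training needed to certify an optimal policy of a discounted MDP by a quantity quadratic in $1/g$, where $g$ is the separation gap. We determine how far this exponent can be lowered on typical problems. Fix any transition graph and any deterministic rewards, and draw the transition probabilities from a smooth distribution. We give an efficient stopping criterion whose sample size, when $g>0$, is linear in $1/g$ outside a set of models of probability $\eta$. This statement omits logarithms and factors polynomial in the size, horizon, smoothness and $1/\eta$. We then construct MDPs showing that the exponent one cannot be lowered, even for a learner that knows the distribution and only has to guess the policy. The construction is also extremal in its size. With a known graph, two outcomes per action and independent probabilities, the hardest smooth distributions require $(\Theta(|A|))^{|S|}$ samples, up to polynomial factors.

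---

An agent that is trained before it is deployed needs a rule for deciding that its policy is final. Building on Even-Dar, Mannor and Mansour (2006), Brunskill (2010) stops when error bars separate the best action from the others in every state. She bounds the samples needed per state-action pair by $\tilde O(|S|H^4/g^2)$, where $H$ is the effective horizon. From several sample problems she suggests that aiming at the policy, rather than at accurate values, could shorten training. We ask how much can be gained in this way on typical problems.

Later work sharpened the bound using variances and adaptive sampling (Zanette, Kochenderfer and Brunskill 2019; Al Marjani and Proutiere 2021). Its explicit guarantees remain quadratic in the inverse gaps. Kone and Jamieson (2026) attain the instance-optimal rate for episodic MDPs as the error probability vanishes, with the rate given implicitly by an optimization problem. Two studies of random instances are close to ours. Jang, Komiyama and Yamazaki (2024) analyze near ties in bandits drawn from a prior. Christ and Yannakakis (2023) perturb MDPs while keeping their graphs, and prove lower bounds on the running time of policy iteration. None of these works gives a bound linear in $1/g$.

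Rewards in Brunskill's model are deterministic, and we find that this changes the exponent. A gap can be small by coincidence, which is unlikely, or because of the structure of the problem. In the second case we show that the variance of its estimate is typically small too, at most proportional to the gap itself. This gives an upper bound linear in $1/g$ (Theorem 1). We match it with a ladder of states that repeatedly folds and stretches the uncertainty in one probability (Theorem 2). Finally, we show that the ladder's growth with $|S|$ is nearly the largest possible in its class (Theorem 3).

## Background

An MDP has a finite state set $S$, at most $|A|$ actions in each state, a transition model $T$, deterministic rewards $R(s,a)\in[0,1]$ and a discount $\gamma\in(0,1)$. We put $H=1/(1-\gamma)$ and assume that some state offers a choice. One visit to a pair $z=(s,a)$ reveals its reward, so we treat $R$ as known. Each visit also yields an independent draw from $T_z$.

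For a policy $\pi$, let $\Delta^\pi(s,a)=V^\pi(s)-Q^\pi(s,a)$. The policy is optimal exactly when all these numbers are nonnegative. For an optimal $\pi^*$, the separation gap is
$$g=\min_{s,\ a\ne\pi^*(s)}\Delta^{\pi^*}(s,a).$$

A procedure is **$\delta$-sound** on a class of models if, on each of them, it stops with a suboptimal policy with probability at most $\delta$. Our upper bounds allow any exploration rule. Our lower bounds let the learner sample any pair at any time.

A **skeleton** fixes the states, actions, rewards and discount, and the possible successors of each pair. An **exchange** is a pair $z$ together with two of its successors $t,t'$. Freezing all probabilities except $T_z(t)$ and $T_z(t')$ leaves a segment of models, indexed by $x=T_z(t)\in[0,X]$ with $X\le1$. Let $D$ be the number of exchanges, or $1$ if there are none. Thus $D\le|S|^3|A|$.

A distribution over the models on a skeleton is **$\phi$-smooth** if, for every exchange, $x$ has a conditional density given the frozen probabilities, and the supremum of this density has expectation at most $\phi$. Examples with independent rows include:

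- two successors per pair, with densities at most $\phi$;
- flat Dirichlet rows with at most $b$ successors, where $\phi=b-1$;
- rows with all entries but one independent and uniform on intervals of length $2/\phi$.

## A Criterion Based on the Variance of Each Gap

Fix a policy $\pi$. Let $P$ be the transition matrix on pairs that moves by $T$ and then acts by $\pi$. Put $G=(I-\gamma P)^{-1}$, so that $Q^\pi=GR$. For a vector $W$, let $\operatorname{sd}(W)(z)$ be its standard deviation under row $z$ of $P$.

For a pair $(s,a)$ put $\mu=e_{(s,\pi(s))}-e_{(s,a)}$ and $d=\mu^\top G$. Then $\Delta^\pi(s,a)=d\cdot R$. We measure the sensitivity of this gap by
$$\Lambda^\pi(s,a)=\gamma\sum_z|d(z)|\operatorname{sd}(Q^\pi)(z).$$

Differences of visit frequencies appear in the bounds of Al-Marjani, Tirinzoni and Kaufmann (2023), and variance-based stopping in Xia et al. (2023). The next lemma combines the total variance argument of Azar, Munos and Kappen (2013) with an expansion like that of Li et al. (2020). Primes refer to a second model $T'$.

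**Lemma 1.** *Suppose $\|\sqrt{T_z}-\sqrt{T'_z}\|_2\le\epsilon$ for all $z$, and $\epsilon^2H\le1/64$. For every policy and pair,*
$$|\Delta'-\Delta|\le2\epsilon\Lambda+66H^2\epsilon^2,\qquad \Lambda'\le\Lambda+75H^2\epsilon .$$

*Proof.* Use the norm $\|h\|=\max_z(G|h|)(z)$. It satisfies $\|Gh\|_\infty\le\|h\|$, $\|R\|\le\|\mathbf 1\|=H$ and $\sum_z|d(z)h(z)|\le2\|h\|$.

If $W=Gh$, then $\gamma PW=W-h$. Hence, entrywise,
$$\gamma^2\operatorname{sd}(W)^2\le\gamma P(W^2)-W^2+2Wh .$$
Applying $G$ bounds $G(\gamma^2\operatorname{sd}(W)^2)$ by $2\|h\|^2$. The rows of $G$ sum to $H$, so Cauchy–Schwarz gives
$$\|\gamma\operatorname{sd}(Gh)\|\le\sqrt{2H}\,\|h\|.\tag{1}$$

For corresponding rows $p,p'$, write $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$ and center $W$ at its mean under $p$. Cauchy–Schwarz and the triangle inequality give
$$|(P'-P)W|\le2\epsilon\operatorname{sd}(W)+\epsilon^2\operatorname{span}(W),\qquad \operatorname{sd}'(W)\le\operatorname{sd}(W)+\epsilon\operatorname{span}(W).\tag{2}$$

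Let $E=\gamma(P'-P)G$ and $\xi=\epsilon\sqrt H\le1/8$. By (1) and (2), $E$ has operator norm at most $2\sqrt2\xi+2\xi^2\le4\xi$. Therefore $G'=G\sum_{j\ge0}E^j$, with $\sum_{j\ge1}\|E^j\|\le8\xi$ and $\sum_{j\ge2}\|E^j\|\le32\xi^2$.

In $\Delta'-\Delta=\sum_{j\ge1}d\cdot E^jR$, the first term is at most $2\epsilon\Lambda+2H^2\epsilon^2$ in absolute value, by (2). The others contribute at most $64\xi^2H$. This proves the first claim.

For the second, choose $h$ with $|h|=\gamma\operatorname{sd}'(Q')$ and $\Lambda'=\mu^\top G'h$. By (2),
$$|h|\le\gamma\operatorname{sd}(Q)+h_1,\qquad h_1=\gamma\operatorname{sd}(Q'-Q)+\epsilon H\mathbf 1 .$$
Since $Q'-Q=G\sum_{j\ge1}E^jR$, inequality (1) gives $\|h_1\|\le13\epsilon H^2$ and $\|h\|\le(\sqrt2+13\xi)H^{3/2}$. Thus
$$\Lambda'\le\Lambda+2\|h_1\|+16\xi\|h\|\le\Lambda+75H^2\epsilon.\qquad\square$$

## Confidence in the Estimated Model

The empirical law of $n$ draws has Kullback–Leibler divergence above $y$ from the true law with probability at most $(n+1)^{|S|}e^{-ny}$ (Cover and Thomas 2006, Theorem 11.2.1). This divergence is at least the squared distance in Lemma 1. Define the decreasing function
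$$\epsilon(n)=\sqrt{\frac{(|S|+2)\ln(n+1)+\ln(|S||A|/\delta)}{n}} .$$
Let $\tilde T$ be the empirical model and $n_z$ the number of visits to $z$. Drawing each pair's outcomes in advance and taking a union bound shows that, with probability at least $1-\delta$,
$$\|\sqrt{\tilde T_z}-\sqrt{T_z}\|_2\le\epsilon(n_z)\quad\text{for all visited } z\text{ at all times.}\tag{3}$$

> **Algorithm 1: GapsCertified**
>
> 1. If some pair is unvisited, return False. Otherwise set $\epsilon=\epsilon(\min_z n_z)$.
> 2. Compute an optimal policy $\tilde\pi$ of $\tilde T$, and its quantities $\tilde\Delta$ and $\tilde\Lambda$ in $\tilde T$.
> 3. Return True if $\tilde\Delta(s,a)>2\epsilon\tilde\Lambda(s,a)+66H^2\epsilon^2$ for all $s$ and all $a\ne\tilde\pi(s)$. Otherwise return False.

Each call solves one MDP and inverts one matrix. The algorithm is not told the skeleton's successor sets, $\phi$ or $g$.

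## Convergence on Typical Models

We now show that $\Lambda^2$ is rarely much larger than $\Delta$. The model for this step is Glaeser's (1963) inequality $f'^2\le Cf$ for smooth nonnegative functions, and its weak-type forms (Ghisi and Gobbino 2013). Optimal values have kinks, possibly exponentially many, so we prove a version that does not depend on their number.

We use one algebraic fact throughout. Each $T_z$ occurs in a single row of $I-\gamma P$. By Cramer's rule:

**(F)** *For a fixed policy, $\det(I-\gamma P)$ and each entry of $\det(I-\gamma P)\,Q^\pi$ are affine in each $T_z$. The determinant is positive.*

**Lemma 2.** *Fix an exchange, its frozen probabilities and a pair $(s,a)$. Let $f(x)=V_x^*(s)-Q_x^*(s,a)$ and $\omega(x)=x(X-x)$. For every $\Gamma>0$, the set*
$$B=\{x\in[0,X]:\ \omega f'^2>\Gamma f\}$$
*has length at most $24H/\Gamma$.*

*Proof.* By (F), each entry $q(x)$ of each $Q^\pi_x$ is a ratio of affine functions whose denominator is positive on $[0,X]$. So $q$ is monotone and $|q''|\le2|q'|/\min(x,X-x)$. In particular, $\omega|q''|\le2|q'|$.

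Let $U$ be either $V^*_x(s)$ or $Q_x^*(s,a)$. It is the maximum of finitely many such functions, so it is continuous and piecewise rational, and every jump of $U'$ is upward. It lies in $[0,H]$, and it is nonincreasing and then nondecreasing. Hence $\int|U'|\le2H$ and
$$\int\big(|U'|+\omega|U''|\big)\le6H,$$
where derivatives are taken between the kinks. Since $|\omega'|\le1$, this integrand bounds $|(\omega U')'|$. The function $\omega U'$ vanishes at both ends, so its jumps, all upward, sum to at most $6H$. Adding the bounds for the two choices of $U$ gives
$$\int\big(|f'|+\omega|f''|\big)+\sum_{\text{kinks}}\omega\,|\text{jump of }f'|\le24H.\tag{4}$$

Define $\psi=\Gamma f/f'$ on $B$ and $\psi=\omega f'$ elsewhere. Equivalently, with $p=\omega f'$,
$$\psi=\operatorname{sign}(p)\min\{|p|,\ \Gamma\omega f/|p|\},$$
read as zero when $p=0$. Because $f\ge0$, this expression is continuous in $(x,p)$ and 1-Lipschitz in $p$. So $\psi$ vanishes at both ends and jumps by no more than $\omega f'$ does.

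The set $B$ is a finite union of intervals. Inside it,
$$\psi'=\Gamma-\Gamma ff''/f'^2\ge\Gamma-\omega|f''| .$$
Outside it, $\psi'\ge-|f'|-\omega|f''|$. Integrating and using (4) gives $0\ge\Gamma\cdot\operatorname{length}(B)-24H$. $\square$

**Theorem 1.** *Algorithm 1 is $\delta$-sound on all models. Moreover, fix any skeleton, any $\phi$-smooth distribution and any $\eta\in(0,1)$, and put $M=\phi D^2|S|^2|A|/\eta$. Outside a set of models of probability at most $\eta$, the following holds when $g>0$. With probability at least $1-\delta$, the algorithm returns True with $\tilde\pi=\pi^*$ whenever*
$$\epsilon^2\le\frac{g}{2000\,(MH+H^2)} .$$
*It therefore suffices to sample each pair*
$$\tilde O\!\left(\big(|S|+\ln\tfrac1\delta\big)\,\frac{MH+H^2}{g}\right)$$
*times.*

*Proof.* Assume (3). If the test passes, then $66H^2\epsilon^2<H$, so Lemma 1 applies with $\tilde T$ as the base model. It shows that every true gap $\Delta^{\tilde\pi}(s,a)$ with $a\ne\tilde\pi(s)$ is positive. This proves soundness.

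Put $\Gamma=24\phi HD|S||A|/\eta$. By Lemma 2, smoothness and a union bound, with probability at least $1-\eta$ we have $\omega f'^2\le\Gamma f$ for every exchange and every pair $(s,a)$. Take such a model with $g>0$.

Near this model $f=\Delta^{\pi^*}(s,a)$. Along the exchange $(z,t,t')$,
$$f'=\gamma d(z)\big(V^*(t)-V^*(t')\big),\qquad \omega=T_z(t)T_z(t').$$
The pairwise formula for a variance then gives
$$\gamma^2d(z)^2\operatorname{sd}(Q^*)(z)^2=\sum_{\text{exchanges of }z}\omega f'^2 .$$
The vector $d$ has at most $|S|+1$ nonzero entries. By Cauchy–Schwarz,
$$\Lambda^2\le(|S|+1)D\Gamma\Delta\le48MH\Delta .\tag{5}$$

Now apply Lemma 1 to $\pi^*$, with $T$ as the base model. The inequality tested in step 3 holds for $\pi^*$ provided that
$$\Delta>4\epsilon\Lambda+282H^2\epsilon^2 .\tag{6}$$
By (5) and $g\le\Delta$, the stated bound on $\epsilon$ makes the right side at most $(0.62+0.15)\Delta$. All empirical gaps of $\pi^*$ are then positive, so $\tilde\pi=\pi^*$ and the test passes. $\square$

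Inequality (1) gives $\Lambda\le(2H)^{3/2}$ on every model. By (6), the algorithm also stops within $\tilde O((|S|+\ln\frac1\delta)H^3/g^2)$ samples per pair on the exceptional models with $g>0$.

## The Folding Ladder

Our example alternates the tangents of a parabola between two states, so that the difference of their values is a sawtooth. Repeated folding is familiar from deformed products of polygons (Amenta and Ziegler 1999) and from deep networks (Telgarsky 2016). Here it must survive perturbation of every uncertain probability, while shrinking the gap only as fast as the sample size grows.

Choose integers $m,L\ge2$ and reals $0<\theta\le1/10$ and $0<\rho\le1/(2H)$. Define
$$K=2m-1,\qquad \lambda=(1-3\theta)K,\qquad \sigma=\frac{\theta}{4K^2},\qquad c_k=2\gamma H\rho\Big(\frac{\gamma}{K^2}\Big)^k,$$
and $p_j=\theta+j(1-2\theta)/K$ for $j=0,\dots,K$.

The ladder has $2L+4$ states and at most $m$ actions per state.

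- The states $\top$, $\bot$ and $v_0$ are absorbing, with rewards $1$, $0$ and $\gamma(1/2-\rho)$.
- The state $u_0$ has one action, with reward $0$. It moves to $\top$ with probability $x_0$, and to $\bot$ otherwise.
- For $1\le k\le L$, the state $u_k$ offers the even actions $j\in\{0,\dots,K\}$, and $v_k$ offers the odd ones. Action $j$ moves to $u_{k-1}$ with probability $x_{k,j}$, and to $v_{k-1}$ otherwise. Its reward is $\gamma c_{k-1}(1-p_j^2)/2$, plus $c_k/2$ if $j$ is even.

All rewards lie in $[0,1]$, since $c_0\le1$. The **box** consists of the models with $|x_0-1/2|\le\rho/2$ and $|x_{k,j}-p_j|\le\sigma$ for all $k,j$.

We use the change-of-measure inequality of Kaufmann, Cappé and Garivier (2016, Lemma 1) in the following form. Suppose two models differ only at $z$ and share no optimal policy. A procedure that is $\delta$-sound on both, and stops almost surely on the first, satisfies
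$$\mathbb E_T[n_z]\cdot\mathrm{KL}(T_z\,\|\,T'_z)\ge\ln\frac1{2.4\delta}.\tag{7}$$
If it need not stop on the second model, apply their lemma at the stopping time truncated at $t$ and let $t\to\infty$.

**Theorem 2.** *The ladder has the following properties.*

*(a) On every model in the box, every procedure that is $\delta$-sound on the box uses, in expectation, at least this many samples:*
$$\frac{\lambda^{2L}}{22\rho^2}\ln\frac1{2.4\delta}.$$

*(b) If the model is uniform on the box, any learner using at most $N$ samples returns an optimal policy with probability at most $\lambda^{-L}(2+5\rho\sqrt N)$.*

*(c) If the model is uniform on the box, then $g\ge\theta^2c_L/(40Lm^2)$ with probability at least $0.9$.*

*Proof.* Write $V^*(u_k)-V^*(v_k)=c_ky_k$. Then
$$y_0=\frac12+\frac{x_0-1/2}{2\rho}\in[1/4,3/4].$$
With $\ell_{k,j}(y)=x_{k,j}y-p_j^2/2$, Bellman's equation gives
$$y_k=\frac12+K^2\Big(\max_{j\text{ even}}\ell_{k,j}(y_{k-1})-\max_{j\text{ odd}}\ell_{k,j}(y_{k-1})\Big).\tag{8}$$

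*The recursion stays in $[\theta,1-\theta]$.* For $y$ in this interval, $\ell_{k,j}(y)$ is within $\sigma$ of $y^2/2-(y-p_j)^2/2$. Both an even and an odd grid point $p_j$ lie within $(1-2\theta)/K$ of $y$. Thus
$$|y_k-\tfrac12|\le\tfrac12(1-2\theta)^2+2K^2\sigma\le\tfrac12-\theta .$$

*The recursion expands.* Suppose one policy is optimal for two models in the box that differ only in $x_0$. At level $k$, the same even $j$ and odd $j'$ attain the maxima in (8) for both models. The difference between their values of $y_{k-1}$ is therefore multiplied by
$$K^2|x_{k,j}-x_{k,j'}|\ge K(1-2\theta)-2K^2\sigma\ge\lambda .$$
Their values of $y_L$ differ by less than one. Consequently,
$$\text{a shared optimal policy implies }\ |x_0-x_0'|<2\rho\lambda^{-L}.\tag{9}$$

(a) Since $\lambda^L\ge4$, we can move $x_0$ by $2\rho\lambda^{-L}$ and remain in the box. By (9), the two models share no optimal policy. Their divergence at $u_0$ is at most
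$$\frac{(x_0-x_0')^2}{x_0'(1-x_0')}\le22\rho^2\lambda^{-2L}.$$
Apply (7). A procedure that does not stop almost surely has infinite expected sample size.

(b) Give the learner all $x_{k,j}$ and $N$ outcomes of $u_0$. The number $i$ of moves to $\top$ is a sufficient statistic. Let $b_i(x_0)$ be its binomial probability, and let $J$ be the interval of length $\rho$ containing $x_0$. By (9), the success probability is at most $2\lambda^{-L}\sum_i\max_Jb_i$.

Now $\max_Jb_i\le\rho^{-1}\int_Jb_i+\int_J|b_i'|$. By Cauchy–Schwarz,
$$\sum_i|b_i'(x)|\le\sqrt{\frac{N}{x(1-x)}}\le\sqrt{16N/3}\quad\text{on }J.$$
Hence $\sum_i\max_Jb_i\le1+\rho\sqrt{16N/3}$, which proves (b).

(c) The values of two actions $j,j'$ of one state at level $k$ differ by $\gamma c_{k-1}(\ell_{k,j}-\ell_{k,j'})(y_{k-1})$. Here $y_{k-1}\ge\theta$, and $y_{k-1}$ is independent of the level-$k$ probabilities. So this difference is at most $t\gamma c_{k-1}$ in absolute value with probability at most $t/(\sigma\theta)$.

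There are at most $Lm^2$ such comparisons. Take $t=\sigma\theta/(10Lm^2)$ and use $\gamma c_{k-1}\ge K^2c_L$. $\square$

**Corollary 1.**

*(i) Let $L$ be an integer with $10\le L\le H$, and let $\phi\ge18L$, $\eta\le1/2$ and $\phi/\eta\ge4H$. There is a two-action skeleton with $2L+4$ states and a $\phi$-smooth distribution with the following property. On a set of models of probability greater than $\eta$, every procedure that is $\delta$-sound on the skeleton needs*
$$\Omega\!\left(\frac{\phi H}{L^3\,\eta\,g}\ln\frac1{2.4\delta}\right)$$
*samples in expectation. These models have $g=O(9^{-L})$.*

*(ii) Let $0\le\alpha<1$. No learner finds an optimal policy with probability $1/2$ within $\operatorname{poly}(|S|,|A|,H,\phi)\,g^{-\alpha}$ samples for all smooth distributions, even if it is told the skeleton and the distribution. This holds with two actions, and it also holds for each fixed $\gamma$.*

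*Proof.* Take $m=2$ and $\theta=1/L$, with $10\le L\le H$. Then
$$\lambda^{2L}\ge0.7^{20}\,9^L,\qquad c_L\ge0.6H\rho\,9^{-L}.$$
By Theorem 2(c), on at least $90\%$ of the box,
$$g=\Omega\big(H\rho\,9^{-L}/L^3\big),\qquad\text{and so}\qquad \frac{\lambda^{2L}}{\rho^2}=\Omega\Big(\frac{H}{L^3\rho g}\Big).$$
Comparing the two actions of $u_L$ also gives $g\le2c_{L-1}=O(9^{-L})$.

For (i), set $\rho=2\eta/\phi$. Draw the $x_{k,j}$ independently and uniformly from their intervals, which gives density $18L$. Draw $x_0$ independently and uniformly from the interval of length $1/\phi$ centered at $1/2$. The model lands in the box with probability $2\eta$, and is then uniform on it. Apply Theorem 2(a) on the $90\%$ above.

For (ii), set $H=L$ and $\rho=1/(2L)$, and use the uniform distribution on the box, for which $\phi=18L$. With probability at least $0.9$, the allowed budget is at most $\operatorname{poly}(L)9^{\alpha L}$. By Theorem 2(b), the success probability is at most $0.1+o(1)$ as $L\to\infty$.

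For fixed $\gamma$, instead take $\theta=1/10$, $\rho=1/(2H)$, and a constant $m$ so large that $(K^2/\gamma)^\alpha<0.49K^2=\lambda^2$. The same argument applies. $\square$

Part (i) accounts for the term $MH/g$ of Theorem 1, up to a polynomial in the size of the MDP. The term $H^2/g$ is needed when the successor sets are unknown, by a standard rare-transition argument.

Let $\gamma\ge1/2$ and $0<g\le1/16$. One state chooses between reward $g$ and reward $0$, and the two actions lead to separate absorbing pits with reward $0$. Add an unreachable absorbing state with reward $1$. This skeleton has no exchanges, so its one model is typical.

Now let the second pit leak to the rewarding state with probability $p=2g/(\gamma H)^2$. The second action then has value $\gamma^2pH/(1-\gamma+\gamma p)>g$. The divergence is $-\ln(1-p)\le16g/H^2$. By (7), a procedure that is $\delta$-sound on all models needs at least $\frac{H^2}{16g}\ln\frac1{2.4\delta}$ samples in expectation on the original model.

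## Sample Bounds Without the Gap

With $\theta=1/10$ we have $\lambda\ge m$. Theorem 2 then requires $\Omega(|A|^{|S|-4})$ samples throughout a box whose side lengths do not depend on $|S|$. For a known skeleton with two successors per pair, this growth is optimal up to a constant in the base.

**Theorem 3.** *Suppose the skeleton is known, each pair has at most two successors, and the free probabilities are independent with densities at most $\phi$. There is a criterion, $\delta$-sound on the skeleton but not claimed to be efficient, with the following property. Outside a set of models of probability at most $\eta$, with probability at least $1-\delta$, it stops once every pair has*
$$\operatorname{poly}\big(|S|,|A|,\phi,1/\eta,\ln(1/\delta)\big)\cdot(8e|A|)^{|S|}$$
*samples. The bound does not depend on $g$, $\gamma$ or the rewards.*

*Proof.* Assume there is at least one free probability, and identify a model with $x\in[0,1]^D$. Order the actions, and let $\pi_x$ choose the first optimal action in every state.

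*Step 1: changes along one coordinate.* Vary a probability that belongs to the state $s_0$. For $\zeta\in\mathbb R$, let $W(\zeta)$ solve Bellman's equations at all other states, with the value at $s_0$ fixed to $\zeta$. This curve is continuous and piecewise linear. It does not depend on the varying probability, and $V_x^*=W(V_x^*(s_0))$.

Each linear piece lies on the line cut out by the $|S|-1$ equations of one policy. Each bend is therefore a vertex of the full-dimensional polyhedron
$$\{V:\ V(s)\ge R(s,a)+\gamma T_{s,a}V\ \text{ for all }s\ne s_0\text{ and all }a\}.$$
If it has a vertex, one further inequality makes it a polytope without removing any vertex. By the upper bound theorem (McMullen 1970), a $k$-dimensional polytope with at most $n$ facets has at most $2\binom n{\lfloor k/2\rfloor}$ vertices. Taking $k=|S|$ and $n=|S||A|$, the curve has at most $2F$ bends, where $F=(2e|A|)^{|S|/2}$.

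The optimal actions outside $s_0$ are constant on each open piece, since a nonnegative affine slack that vanishes at an interior point vanishes throughout. Thus $\pi_x$ takes at most $(4F+1)|A|$ values along the coordinate. By (F), each of these policies is optimal on an interval. So $\pi_x$ can change only at the at most $10|A|F$ endpoints of these intervals.

*Step 2: changes in a cube.* Fix $r>0$. For $\varsigma\in\{\pm1\}^D$, let $x^\varsigma$ be $x+r\varsigma$ clipped to $[0,1]^D$. Move from $x$ to $x^\varsigma$ one coordinate at a time. Step 1 and independence give
$$\Pr(\pi_{x^\varsigma}\ne\pi_x)\le20r\phi D|A|F .$$

Suppose $\pi_x$ is suboptimal at some model within distance $r$ of $x$ in the maximum norm. Then some $\Delta^{\pi_x}(s,a)$ is negative there. By (F), it has the sign of a function affine in each coordinate, so it is negative at some corner $x^\varsigma$. It depends on at most $|S|+1$ coordinates, so it is negative for at least a fraction $2^{-|S|-1}$ of all $\varsigma$.

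Averaging over $\varsigma$, this event has probability at most
$$40r\phi D|A|(8e|A|)^{|S|/2}.$$
Choose $r$ to make this equal to $\eta$.

*Step 3: the criterion.* Stop when one policy is optimal for every model within distance $\epsilon=\epsilon(\min_zn_z)$ of the empirical vector $\tilde x$. Under (3), $\|\tilde x-x\|_\infty\le\epsilon$, so the criterion is sound. Outside the event in Step 2, it stops once $\epsilon\le r/2$. Solving this for the sample size gives the bound. $\square$

**Table 1:** Summary of the bounds. Logarithms and polynomials in $|S|$ and $|A|$ are omitted. The last row also omits polynomials in $\phi$ and $1/\eta$.

| Setting | Sufficient | Necessary in some cases |
|---|---|---|
| Every model (Brunskill 2010) | $H^4/g^2$ | |
| Typical models | $(\phi H/\eta+H^2)/g$ | each term, in the ranges stated above |
| Typical models in the setting of Theorem 3 | $(8e\lvert A\rvert)^{\lvert S\rvert}$ | $\lvert A\rvert^{\lvert S\rvert-4}$ |

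## Conclusion

For deterministic rewards and smoothly random transitions, aiming at the policy lowers the exponent of $1/g$ from two to one, and no method lowers it further. In the setting of Theorem 3, the hardest typical cost is within a factor $C^{|S|}$, and polynomial factors, of $|A|^{|S|}$.

These results have limits. The factor $M$ is a large polynomial that we have not optimized, so the gain concerns small gaps, and we claim no numerical improvement on Brunskill's small examples. The ladder's rewards shrink geometrically and are not perturbed. Deterministic rewards are essential to Theorem 1: with unit-variance Gaussian rewards, raising one mean by $2g$ shows that every model needs order $1/g^2$ samples. The best polynomial dependence on $|S|$ and $|A|$ in Theorem 1 remains open.
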